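# Integer Variables in Formulations of the Valued Workflow Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The valued workflow satisfiability problem (Valued WSP) asks for an assignment of users to the $k$ steps of a workflow that minimises the cost of policy and constraint violations. With user-independent constraints, it can be solved by enumerating patterns (partitions of the steps) or by mixed integer programming. In this paper, we ask how many integer variables the second approach needs. We consider exact mixed integer linear formulations in which weights affect only the objective and integer variables may be unbounded. The number of users is at least $k$ and polynomial in $k$.

We prove that, for separation-of-duty constraints alone, the least number of integer variables in a formulation of polynomial size is $k\log_2 k-\Theta(k\log\log k)$. Writing the pattern in binary attains this bound. We then show that weighted user-independent constraints of fixed arity fall into two classes. If the weight is a sum over the blocks of the pattern, a linear programme of size $2^{O(k)}$ suffices. In every other case, a formulation with $p$ integer variables and $s$ inequalities has $p+\log_2(s+1)\ge k\log_2 k-O(k\log\log k)$, and this trade-off is tight up to the error term. The results use no complexity assumption.

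## 1. Introduction

An organisation that automates a business process usually restricts who may perform each step. An authorisation policy says which users are suitable for which steps, and constraints such as separation-of-duty relate the users of different steps. These requirements may conflict. Crampton, Gutin and Karapetyan [8] therefore attached a cost to each violation, and called the problem of finding the cheapest plan Valued WSP.

They gave two methods for user-independent constraints. The first searches through the patterns, of which there are $2^{(1-o(1))k\log k}$, and solves an assignment problem for each. The second passes a mixed integer programme to a general solver. They showed that integrality can be waived for several families of variables in this programme. However, one binary variable remains for each step-user pair, or about $10k^2$ in their experiments, in which the first method was much faster.

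It is natural to ask how much more integrality could be waived in a better formulation. Linear programming already solves the assignment problem, and one might hope that it could also take over part of the search for a pattern. One might also hope that a general integer variable could replace many binary ones. We show that, for each of the three kinds of constraint used in the experiments of [8], neither saving is possible at polynomial size, beyond a lower-order term.

Our main contributions, for formulations in which the weights affect only the objective, are:

- to prove that a formulation of size $s\ge k$ for separation-of-duty, or any other *separating* constraint type, needs $k\log k-2k\log\log s-O(k\log\log k)$ integer variables (Theorem 3);
- to prove that $p+\log(s+1)\ge k\log k-O(k\log\log k)$ for every constraint type that is not *additive* (Theorem 4);
- to give formulations that match these bounds up to the constants in the lower-order terms (Theorems 1 and 2).

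The first result is perhaps the most surprising, because separation-of-duty admits a linear programme of size $2^{O(k)}$. The general method for converting bounds on linear programmes into bounds on integer variables [6] therefore cannot give more than order $k/\log k$ here. Our bound is larger by a factor of order $\log^2k$, and its leading constant is exact.

In the next section, we define constraint types and formulations. Section 3 contains the upper bounds. In Section 4 we develop a lower bound technique, which we apply in Section 5. We end with related work and some open questions.

## 2. Background and Problem Statement

Logarithms are to base 2, and $[r]=\{1,\dots,r\}$. For a statement $E$, we write $[E]$ for 1 if $E$ holds and 0 otherwise.

### 2.1 Valued WSP

Let $S$ be a set of $k$ steps and $U$ a set of $n$ users. A *plan* is a function $\pi:S\to U$. Its *pattern* is the partition of $S$ into the non-empty sets $\pi^{-1}(u)$, called *blocks*. The number of patterns is the Bell number $B_k$, which satisfies [5]
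$$\log B_k=k\log k-k\log\log k+O(k).\tag{1}$$

The weight of a user-independent constraint depends only on the pattern induced on its scope. This leads to the following definition.

**Definition 1.** A *constraint type* of arity $r$ is a function $f$ from the partitions of $[r]$ to the non-negative integers. A *scope* is a tuple $c=(c_1,\dots,c_r)$ of distinct steps. We write $P_c(\pi)$ for the partition of $[r]$ in which $i$ and $j$ share a block if and only if $\pi(c_i)=\pi(c_j)$.

> **Valued WSP($f$)**
>
> *Input:* Non-negative integers $\omega(x,u)$ for all $x\in S$ and $u\in U$, and $\gamma_c$ for all scopes $c$.
>
> *Output:* A plan minimising $w(\pi)=\sum_x\omega(x,\pi(x))+\sum_c\gamma_c f(P_c(\pi))$.

Setting $\gamma_c=0$ omits a constraint. The general problem of [8] also permits several types at once and non-linear authorisation weights. It contains Valued WSP($f$), so our lower bounds apply to it.

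Throughout, $f$ is fixed, $k$ is sufficiently large and $n\ge k$. Hidden constants may depend on $f$.

### 2.2 Separating and Additive Types

**Definition 2.** A type $f$ is *separating* if it is zero on the partition into singletons but is not identically zero. It is *additive* if there is a real function $g$ on the subsets of $[r]$, with $g(\emptyset)=0$, such that $f(P)=\sum_{T\in P}g(T)$ for all $P$.

Thus a separating constraint is one that is satisfied when all its steps have different users. Separation-of-duty and non-trivial at-least constraints are examples.

Suppose that $i$ and $j$ lie in different non-singleton blocks of $P$. Let $P_i$, $P_j$ and $P_{ij}$ be obtained by splitting off $i$, $j$ and both, respectively, as singletons. Put
$$\Delta(P,i,j)=f(P)-f(P_i)-f(P_j)+f(P_{ij}).$$

**Lemma 1.** *A type is additive if and only if every $\Delta(P,i,j)$ is zero.*

*Proof.* For an additive type, the terms cancel. Conversely, let $P^T$ consist of the non-empty block $T$ and singletons, and let $f_0$ be the value of $f$ on the partition into singletons. Put $g(T)=f(P^T)-(1-|T|/r)f_0$. Then $f(P)-\sum_{T\in P}g(T)$ vanishes whenever $P$ has at most one non-singleton block. For any other $P$, choose $i$ and $j$ as above. The difference vanishes at $P$ if it vanishes at $P_i$, $P_j$ and $P_{ij}$, so downward induction on the number of blocks completes the proof. ∎

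Consider a counting constraint with penalty $\omega_c(q)$ for using $q$ users. The values of $\Delta$ are $\omega_c(q)-2\omega_c(q+1)+\omega_c(q+2)$ for $2\le q\le r-2$. Hence the type is additive if and only if $\omega_c$ is affine on $\{2,\dots,r\}$. The at-most-3 penalties $(0,0,0,5,10)$ and at-least-3 penalties $(10^6,1,0,0,0)$ of [8] are both non-additive. Separation-of-duty is additive.

### 2.3 Formulations

We adapt the definition of Schade, Sinha and Weltge [21].

**Definition 3.** Let $Q$ be a polyhedron described by $s$ inequalities and any number of equations, with $p$ coordinates designated as *integer variables*. A point of $Q$ is *feasible* if these coordinates are integers. We call $Q$ a *formulation* of Valued WSP($f$), of *size* $s$, if there are a feasible point $\xi_\pi$ for each plan $\pi$ and an affine function $\hat w$ for each instance $w$ such that:

1. $\hat w(\xi_\pi)=w(\pi)$ for every plan $\pi$;
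2. the minimum of $\hat w$ over the feasible points is $\min_\pi w(\pi)$.

The polyhedron may depend arbitrarily on $k$, $n$ and $f$, but not on the weights. There is no bound on its coefficients or on the range of the integer variables. The programme of [8], written for all scopes and for authorisation weights $\omega(x,u)$, is a formulation in this sense.

## 3. Formulations Based on Patterns

We use a standard device. If $a\in\{0,1\}$ and $a'\in[0,1]$, the inequalities $\max(0,a+a'-1)\le y\le\min(a,a')$ force $y=aa'$. Since negation is linear, a Boolean circuit whose inputs are binary variables can be simulated with continuous variables and $O(1)$ inequalities per gate.

**Theorem 1.** *For every type $f$ and every integer $p$ with $0\le p\le\lceil\log B_k\rceil$, Valued WSP($f$) has a formulation with $p$ binary variables and size $2^{-p}B_k\,n^{O(1)}$.*

*Proof.* First let $p=\lceil\log B_k\rceil$. A pattern can be built by placing one step at a time, and the number of completions depends only on the numbers of existing blocks and remaining steps. Hence the patterns can be numbered so that a pattern is computable from its number in polynomial time. The binary variables hold this number, with unused numbers denoting some fixed pattern.

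Let the blocks be $T_1,\dots,T_k$, padded with empty sets. A circuit of polynomial size computes the bits $[x\in T_q]$ and, for each scope, bits indicating which partition it receives. Add variables $M_{qu}\ge0$ with $\sum_uM_{qu}=1$ and $\sum_qM_{qu}\le1$, together with the products $[x\in T_q]M_{qu}$. The weight is linear in these variables. Once the binary variables are fixed, what remains is an assignment problem, which has an integral optimum. This is a formulation of size $n^{O(1)}$ whose variables lie in $[0,1]$.

To remove $j$ binary variables, fix them in all $2^j$ ways and take the convex hull of the resulting polytopes. By Balas's theorem [2], the convex hull of $m$ non-empty polytopes of size $s$ is a projection of a polytope of size $m(s+1)$. A point of the hull whose remaining binary variables are integral is a convex combination of feasible points of the original formulation. So the optimum is unchanged. ∎

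Additive types benefit far more from an increase in size.

**Theorem 2.** *Let $f$ be additive. Then Valued WSP($f$) has a formulation of size at most $n3^k$ with no integer variables. For each $m\in[k]$, it also has a formulation of size $n^{O(m)}$ with $k\log(k/m)+O(k+(k/m)\log n)$ binary variables.*

*Proof.* We have $w(\pi)=\sum_uW(\pi^{-1}(u),u)$, where
$$W(T,u)=\sum_{x\in T}\omega(x,u)+\sum_c\gamma_c\,g(\{i:c_i\in T\}).$$
List the users as $u_1,\dots,u_n$. For disjoint $T,T'\subseteq S$, introduce an arc from $(i-1,T)$ to $(i,T\cup T')$ of cost $W(T',u_i)$. Plans correspond to paths from $(0,\emptyset)$ to $(n,S)$, so the polytope of unit flows gives the first formulation.

For the second, take a plan and scan the users in order, collecting them into intervals. Whenever the next user would bring the current interval above $m$ steps, close the interval and make that user an interval on its own. This happens at most $k/m$ times. Thus there are at most $3k/m$ intervals, some possibly empty, each consisting of one user or receiving at most $m$ steps. The binary variables describe the endpoints of the intervals and the interval of each step.

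The total cost of the one-user intervals is linear in polynomially many bits that a circuit can compute. For each interval $i$ and each partial plan $\theta$ on at most $m$ steps, introduce a variable $y_{i\theta}\ge0$ of cost $\sum_uW(\theta^{-1}(u),u)$, and require $\sum_\theta y_{i\theta}=1$. Bound $y_{i\theta}$ above by a circuit output stating that the description is well formed and that $\theta$ is consistent with it. For a one-user interval, only the empty partial plan is consistent. For any other interval, $\theta$ must map exactly the steps of that interval to users in it.

At a feasible point the objective is an average of weights of plans, and every plan is represented. There are $n^{O(m)}$ partial plans, which gives the size bound. ∎

## 4. A Lower Bound Technique

Binary variables divide the plans into $2^p$ classes, on each of which a formulation is a linear programme. General integer variables do not. In Section 4.1, we show that $2^p$ classes still suffice for each *single* objective, and that these classes can be drawn from one family of limited size. In Section 4.2, we construct so many objectives that a large number of them must share a class, and we show that such a class is small.

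### 4.1 Removing the Integer Variables

We use two facts.

- **Doignon's theorem** [10]. If a finite family of convex subsets of $\mathbb R^p$ has no common integer point, then some subfamily of at most $2^p$ sets has no common integer point.
- Every finite subset $V$ of a $d$-dimensional real vector space has a *spanner* [1]: at most $d$ members of $V$, of which every member is a linear combination with coefficients in $[-1,1]$. To see this, choose from $V$ a basis of its span with largest absolute determinant, and apply Cramer's rule.

Write the inequalities of $Q$ as $\ell_j(\xi)\ge0$ for $j\in[s]$, and let $z(\xi)\in\mathbb R^p$ be the vector of integer variables. Let $(\xi_\pi)_{\pi\in X_0}$ be a finite non-empty family of feasible points. Let $(F_A)$ be a finite family of affine functions, each non-negative at all feasible points and at most $B$ at all $\xi_\pi$. Let $0<\varepsilon\le B$.

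A *chart* is a set $X\subseteq X_0$ together with a function $\ell_0:X\to\mathbb R_{\ge0}$. It *fits* $A$ if there are $\mu_1,\dots,\mu_s\ge0$ such that
$$F_A(\xi_\pi)\le\ell_0(\pi)+\sum_j\mu_j\ell_j(\xi_\pi)\le F_A(\xi_\pi)+\varepsilon\qquad\text{for all }\pi\in X.\tag{2}$$

**Lemma 2.** *There is a family of $(2(p+1)B/\varepsilon)^{O(p+1)}$ charts such that, for every $A$, the set $X_0$ is covered by at most $2^p$ charts of the family that fit $A$.*

*Proof.* By scaling, assume $B=1$. Put $d=p+1$, $\delta=\varepsilon/3$ and $q=\lceil2d/\delta\rceil$. Let $K$ be the convex hull of the points $z(\xi_\pi)$. Divide the finite set $K\cap\mathbb Z^p$ into residue classes modulo $q$.

Fix a class $C$, and choose $z_1,\dots,z_m\in C$, with $m\le d$, such that the vectors $(1,z_i)$ form a spanner of $\{(1,z):z\in C\}$. Every affine function $g$ that is non-negative on $K$ then satisfies
$$g(v)\le\sum_ig(z_i)\qquad\text{for all }v\in C.\tag{3}$$

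Take any $A$ and any $z\in C$. The point
$$z'=\Big(1-\frac mq\Big)z+\frac1q\sum_iz_i=z+\sum_i\frac{z_i-z}q$$
is an integer point of $K$. So $\{\xi\in Q:z(\xi)=z'\}$ is non-empty, and $F_A$ is non-negative on it. By Farkas' lemma, there are $\mu_j\ge0$ and an affine function $g=g_{A,z}$ on $\mathbb R^p$ such that $g(z')\le1$ and
$$F_A(\xi)=\sum_j\mu_j\ell_j(\xi)+1-g(z(\xi))\qquad\text{for all }\xi\in Q.\tag{4}$$
Since $F_A(\xi_\pi)\le1$, equation (4) shows that $g\ge0$ on $K$. Expanding $g(z')\le1$ and using (3), we obtain
$$g(z)\le(1-m/q)^{-1}\le1+\delta,\qquad g\le q\text{ on }C.$$

Let $g_1,\dots,g_{m'}$, with $m'\le d$, be a spanner of the set of all functions $g_{A,z}$ with $z\in C$ and $A$ arbitrary. Put $\psi=\frac1{dq}\sum_ig_i$. Then $\psi\ge0$ on $K$ and $\psi\le1$ on $C$. Express $g=g_{A,z}$ in this spanner and round each coefficient up to a multiple of $\delta^2/(dq)$. The resulting function $\tilde g$ satisfies $g\le\tilde g\le g+\delta^2\psi$ on $K$. Define
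$$K_{A,z}=\{v\in K:\tilde g(v)+\delta\psi(v)\le1+3\delta\}.$$
This set contains $z$. On it, $\delta\psi\le1+3\delta$, and so $0\le\tilde g-g\le\delta(1+3\delta)\le3\delta$.

Consider the chart with $X=\{\pi:z(\xi_\pi)\in K_{A,z}\}$ and $\ell_0(\pi)=1+3\delta-\tilde g(z(\xi_\pi))$, which is non-negative on $X$. By (4), the middle expression of (2) equals $F_A(\xi_\pi)+3\delta-(\tilde g-g)(z(\xi_\pi))$. Hence the chart fits $A$. It is determined by $C$ and the rounded coefficients, so at most $q^p(2dq/\delta^2+2)^d$ charts arise in all.

Finally, fix $A$. The sets $K\setminus K_{A,z}$, for $z\in K\cap\mathbb Z^p$, are convex and have no common integer point. By Doignon's theorem, at most $2^p$ of the sets $K_{A,z}$ suffice to cover $K\cap\mathbb Z^p$. Their charts cover $X_0$. ∎

### 4.2 Tests

Consider $N\le k$ steps, $D\le k$ users and a positive integer $b$. An *assignment* maps these steps to these users, giving at most $b$ steps to each user. Put
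$$L=\lceil\log k\rceil,\qquad\lambda=L^4,\qquad\varphi=L+2+2\lambda b,\qquad J=2\lambda\varphi.$$
The elements of $[J]$ are *labels*.

Each user $u$ *owns* a non-empty set $C_u$ of at most $L+2$ labels, chosen so that any $J$ users together own more than $J/2$ labels. Such sets exist. Indeed, if each user draws $L+2$ labels uniformly and independently, the property fails with probability at most $D^J2^J2^{-(L+2)J}<1$.

Each step has $2\lambda$ *slots*, arranged in $\lambda$ pairs. A *labelling* gives labels to some of the slots. A *test* is a labelling of exactly one slot from each pair. Given a labelling and a map $\pi$ from the steps to the users, we use the following terms:

- a *hit* is a labelled slot, of some step $x$, whose label belongs to $C_{\pi(x)}$;
- a *collision* is a set of two slots with the same label whose steps (possibly equal) have the same user;
- $\pi$ is *clean* if there are no hits and no collisions;
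- $\pi$ has a *unique hit* if there is exactly one hit and no collision.

We write $X(A)$ for the set of members of $X$ that are clean for the labelling $A$.

If an assignment is clean and we label one more slot, then at most $\varphi$ choices of label stop it being clean. Consequently, if we label any set of further slots uniformly at random, it remains clean with probability at least
$$(1-\varphi/J)^{2\lambda N}\ge4^{-N}.\tag{5}$$

**Lemma 3.** *Let $X$ be a set of assignments, and let $\mathcal A$ contain at least a fraction $2^{-kL^3}$ of all tests. Let $G(\pi,A)=\sum_{i=1}^R\alpha_i(\pi)\beta_i(A)$ on $X\times\mathcal A$, where $R\le2^{kL}$ and all $\alpha_i,\beta_i$ are non-negative. Suppose that $G(\pi,A)\ge1$ when $\pi$ is clean for $A$, and $G(\pi,A)\le k^{-4}$ when $\pi$ has a unique hit. If $|X(A)|\ge2^E$ for every $A\in\mathcal A$, then*
$$E\le\log R+N\log b+O(k\log L).$$

The idea is to hide a test by filling its empty slots with random decoys. If many steps have a wide choice of user, then many decoys can be recognised. This reveals more about the test than the size of $\mathcal A$ allows.

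*Proof.* Let $Z$ denote a labelling of all slots, and $I$ a choice of one slot from each pair. The slots in $I$ are *active*, the others are *decoys*, and $A=Z|_I$ is a test. Choose $(\pi,Z,I)$ uniformly from the triples with $\pi\in X(Z)$ and $A\in\mathcal A$. Then choose $i\in[R]$ with probability $\alpha_i(\pi)\beta_i(A)/G(\pi,A)$. We write $H$ for Shannon entropy.

*Two entropy bounds.* Each test has $J^{\lambda N}$ completions $Z$. By (5), given $A$, the pair $(\pi,Z)$ is uniform on at least $2^E4^{-N}J^{\lambda N}$ values. Hence $H(\pi\mid Z,I)\ge E-2N$, and so
$$H(\pi\mid Z,i)\ge E-2N-\log R.\tag{6}$$
Each $X(A)$ with $A\in\mathcal A$ is non-empty, so there are at least $4^{-N}2^{-kL^3}2^{\lambda N}J^{2\lambda N}$ triples. Subtracting the largest possible entropies of $Z$, $\pi$ and $i$ gives
$$H(I\mid\pi,Z,i)\ge\lambda N-kL^3-2N-N\log D-\log R=\lambda N-O(kL^3).\tag{7}$$

*Marked slots.* Let $e$ be a slot of step $x$, and let $Z-e$ be $Z$ with the label of $e$ erased. For each user $u$, put
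$$X_e(u)=\{\pi'\in X(Z-e):\pi'(x)=u\}.$$
Let $a_i(e,u)$ be the average of $\alpha_i$ over $X_e(u)$, or zero if this set is empty. Call $e$ *stable* if at least half the members of $X_e(\pi(x))$ are clean for $Z$. Call $e$ *marked* if it is stable and the label $Z(e)$ is owned by some user $u$ with $a_i(e,u)\ge a_i(e,\pi(x))$. The set of marked slots is determined by $(\pi,Z,i)$.

*Active slots are rarely marked.* Condition on $Z$, $I$ and $\pi(x)=v$, and suppose that the slot $e$ of $x$ is active and stable. Then $\pi$ is uniform on a subset of $X_e(v)$ containing at least half its members. As $G(\pi,A)\ge1$, each index $i$ has conditional probability at most $2a_i(e,v)\beta_i(A)$.

Let $u$ own $Z(e)$. Every $\pi'\in X_e(u)$ has a unique hit for $A$. Indeed, $e$ is a hit, the other slots are clean, and a slot colliding with $e$ would itself be a hit. Averaging over $X_e(u)$ gives $\sum_ia_i(e,u)\beta_i(A)\le k^{-4}$. The indices with $a_i(e,u)\ge a_i(e,v)$ therefore have total probability at most $2k^{-4}$. Summing over users and slots, the probability $\eta$ that some active slot is marked is at most $2\lambda NDk^{-4}$. Thus $\eta\lambda N\le1$.

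Let $M\le\lambda N$ be the number of marked decoys. If no active slot is marked, each marked slot determines the choice made by $I$ in its pair. Revealing whether this event occurs costs at most one bit, so
$$H(I\mid\pi,Z,i)\le1+\lambda N-\mathbb EM+\eta\lambda N.$$
Together with (7), this gives
$$\mathbb EM=O(kL^3).\tag{8}$$

*Decoys are often marked.* For each slot $e$, order the users by decreasing $a_i(e,u)$, breaking ties in a fixed way. Let $Y_e$ be the set of the first $J$ users, or of all users if $D<J$. It depends only on $(Z-e,i)$.

Condition on $(\pi,I,Z-e,i)$, and suppose that $e$ is a decoy of step $x$ with $\pi(x)\notin Y_e$. Neither $A$ nor the choice of $i$ depends on $Z(e)$. So $Z(e)$ is uniform on the labels that keep $\pi$ clean, of which there are at least $J-\varphi$. The $J$ users of $Y_e$ own more than $J/2$ labels, and hence one of them owns $Z(e)$ with probability at least $1/2-\varphi/J$.

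Each member of $X_e(\pi(x))$ fails to be clean for $Z$ with probability at most $\varphi/(J-\varphi)$. By Markov's inequality, $e$ is unstable with probability at most $2\varphi/(J-\varphi)$. Since $\varphi/J=1/(2\lambda)$, the slot $e$ is marked with probability at least $1/4$.

Call a step $x$ *loose* if $\pi(x)\notin Y_e$ for all its slots $e$, and let $V$ be the number of loose steps. Every step has $\lambda$ decoys, so $\mathbb EM\ge\lambda\,\mathbb EV/4$. By (8), $\mathbb EV=O(k/L)$.

*Conclusion.* If $x$ is not loose, then $\pi(x)$ lies in a set of at most $2\lambda J$ users determined by $(Z,i)$. Summing over the steps,
$$H(\pi\mid Z,i)\le N+N\log(2\lambda J)+\mathbb EV\cdot\log D\le N\log b+O(k\log L).$$
The result follows from (6). ∎

We now combine the two lemmas.

**Proposition 1.** *Let $Q$ have size $s$ and $p$ integer variables. Let $X_0$ be a non-empty set of assignments, with a feasible point $\xi_\pi$ for each $\pi\in X_0$, and let $\rho$ be a positive integer. Suppose that for every test $A$ there is an affine function $F_A$, non-negative at all feasible points, such that for every $\pi\in X_0$:*

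- *$F_A(\xi_\pi)\le k^3$;*
- *$F_A(\xi_\pi)=\rho$ if $\pi$ is clean for $A$;*
- *$F_A(\xi_\pi)=\rho-1$ if $\pi$ has a unique hit for $A$.*

*Put $\tau=1$ if $\rho=1$, and $\tau=8\rho L$ otherwise. Then*
$$p+\tau\log(s+1)\ge\log|X_0|-N\log b-O(k\log\log k).$$

*Proof.* We may assume that the left-hand side is at most $kL$, since $\log|X_0|\le kL$. Lemma 2, with $B=k^3$ and $\varepsilon=k^{-4}$, then gives a family of $2^{O(kL^2)}$ charts.

By (5), the average of $|X_0(A)|$ over all tests is at least $4^{-N}|X_0|$. So at least a fraction $4^{-N}/2$ of the tests satisfy $|X_0(A)|\ge4^{-N}|X_0|/2$. Each of these tests is fitted by a chart $X$ of the family with $|X(A)|\ge2^E$, where
$$E=\log|X_0|-2N-1-p.$$
By the pigeonhole principle, a single chart serves in this way for a set $\mathcal A$ containing at least a fraction $2^{-O(kL^2)}\ge2^{-kL^3}$ of all tests.

Let $G_0(\pi,A)$ be the middle expression of (2) for this chart. It is a sum of $s+1$ products of the kind required in Lemma 3. Therefore $G=(G_0/\rho)^\tau$ is a sum of $R=(s+1)^\tau\le2^{kL}$ such products. If $\pi$ is clean, then $G\ge1$. If $\pi$ has a unique hit, then $G\le k^{-4}$: this is immediate for $\rho=1$, and otherwise $G\le(1-1/(2\rho))^{8\rho L}\le k^{-4}$. Lemma 3 now gives the result. ∎

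## 5. Lower Bounds for Valued WSP

It remains to obtain the functions $F_A$ from instances of Valued WSP($f$).

### 5.1 Regular Plans

Choose $D$ *working* users and $r$ *spare* users, and give each of them $r$ steps, called its *anchors*. Choose $N$ further *mobile* steps, each with a *list* of working users. This requires $N+r(D+r)\le k$. Any remaining steps become extra anchors of a spare user.

A plan is *regular* if it gives each anchor to its own user and each mobile step to a user on its list. We identify a regular plan with its restriction to the mobile steps, and apply the terms of Section 4.2 to the mobile steps and working users.

A rational-valued function $F$ on the regular plans is *realisable* if some instance satisfies $w=aF+\kappa$ on these plans, for rational constants $a>0$ and $\kappa$. Non-negative rational combinations of realisable functions are realisable. So is every *unary* function, that is, every rational function of a single value $\pi(x)$: we shift and scale it, and use it as $\omega(x,\cdot)$.

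By increasing $\omega$ on the pairs that no regular plan uses, we may ensure that an optimal plan is regular. Hence, if $F$ is realisable and non-negative, then in any formulation the affine function $(\hat w-\kappa)/a$ is non-negative at all feasible points. It equals $F(\pi)$ at $\xi_\pi$ for every regular $\pi$.

We will also use the fact that the number of ways to give exactly $b$ of $bd$ steps to each of $d$ users is
$$(bd)!/(b!)^d\ge(d/3)^{bd}.\tag{9}$$

### 5.2 Separating Types

**Theorem 3.** *Let $f$ be separating and let $s\ge k$. Every formulation of Valued WSP($f$) of size at most $s$ has at least*
$$k\log k-2k\log\log s-O(k\log\log k)$$
*integer variables.*

*Proof.* Put $b=L^2\lceil\log(s+1)\rceil$, so that $\log b=\log\log s+O(\log\log k)$. If $b>\sqrt k$, the bound is trivial. Otherwise, let $D=\lfloor(k-r^2)/(b+r)\rfloor$ and $N=bD=k-O(k/L)$. Let every list contain all the working users.

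We first show that $[\pi(x)=\pi(y)]$ is realisable for distinct mobile steps $x$ and $y$. Among the partitions with $f(P)>0$, choose $P$ with the most blocks. It has a block $T$ containing two positions $i$ and $j$. Form a scope with $x$ and $y$ in these positions, anchors of a working user $u$ in the rest of $T$, and anchors of a different spare user in each other block.

A regular plan induces a refinement of $P$ on this scope, and every proper refinement has weight zero. If $|T|=2$, the constraint therefore has weight $f(P)[\pi(x)=\pi(y)]$. If $|T|>2$, it has weight $f(P)[\pi(x)=\pi(y)=u]$, and we sum over all working users $u$.

Let $\rho=\sum_u|C_u|\le(L+2)D$. For a test $A$, define
$$F_A(\pi)=\rho-(\text{number of hits})+(\text{number of collisions}).$$
The number of hits is a sum of unary functions. The number of collisions is a constant plus a non-negative combination of the functions $[\pi(x)=\pi(y)]$. Thus $F_A$ is realisable.

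Let $h_{uj}$ be the number of slots with label $j$ whose step is assigned to $u$. Then
$$F_A(\pi)=\sum_u\Bigg(\sum_{j\in C_u}\frac{(h_{uj}-1)(h_{uj}-2)}2+\sum_{j\notin C_u}\binom{h_{uj}}2\Bigg)\ge0.$$
Moreover, $F_A\le\rho+(\lambda N)^2\le k^3$.

Apply Proposition 1 to the set $X_0$ of regular plans that give exactly $b$ mobile steps to each working user. We have $\tau\log(s+1)=O(DL^2\log(s+1))=O(k)$. By (9),
$$p\ge N\log(D/b)-O(k\log\log k)\ge k\log k-2k\log b-O(k\log\log k).\qquad∎$$

### 5.3 Non-Additive Types

For non-additive types, we aim to realise the square of one less than the number of hits, so that $\rho=1$. The difficulty is that a counting constraint cannot tell two mobile steps apart when they exchange users. We therefore use products only between steps with disjoint lists, and remove the remaining products by means of linear identities.

**Lemma 4.** *Let $f$ be non-additive, and let $x$ and $y$ be mobile steps with disjoint lists. Then every rational function of $(\pi(x),\pi(y))$ is realisable.*

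*Proof.* By Lemma 1, there are $P$, $i$ and $j$ with $\Delta=\Delta(P,i,j)\ne0$. Let $u$ and $v$ be on the lists of $x$ and $y$, respectively. Form a scope with $x$ in position $i$ and anchors of $u$ in the rest of its block. Put $y$ in position $j$ and anchors of $v$ in the rest of its block. Use anchors of a different spare user in each other block.

A regular plan induces $P$, $P_i$, $P_j$ or $P_{ij}$, according to whether $\pi(x)=u$ and whether $\pi(y)=v$. So the weight is $\Delta[\pi(x)=u][\pi(y)=v]$ plus unary functions, which we may cancel.

The sum of these products over all pairs $(u,v)$ is the constant $\Delta$. Hence the negative of any one of them is, up to a constant, the sum of the others. Thus $[\pi(x)=u][\pi(y)=v]$ is realisable with either sign, and the result follows. ∎

**Theorem 4.** *Let $f$ be non-additive. Every formulation of Valued WSP($f$) with size $s$ and $p$ integer variables satisfies*
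$$p+\log(s+1)\ge k\log k-O(k\log\log k).$$

*Proof.* Take $b=L$, so that $J=L^{O(1)}$, and put $d=\lfloor(k-r^2)/(J(b+r))\rfloor$. Arrange the mobile steps in an array with $bd$ rows and $J$ columns. Each column has its own $d$ working users, who form the list of every step in that column. Thus $D=Jd$ and $N=bD=k-O(k/L)$.

For a mobile step $x$ and a label $j$, put $\chi_{xj}=[j\in C_{\pi(x)}]$. The *profile* of a regular plan records, for each row and each label $j$, the sum of $\chi_{xj}$ over the steps $x$ of that row. There are at most $(J+1)^{bdJ}=(J+1)^N$ profiles.

By (9), at least $(d/3)^N$ regular plans give exactly $b$ mobile steps to each working user. Hence some set $X_0$ of these plans has a common profile $(m_{tj})$ and satisfies
$$\log|X_0|\ge N\log\frac d{3(J+1)}\ge k\log k-O(k\log\log k).$$

Fix a test $A$, and let $h$ be the number of hits. It is a linear expression in the $\chi_{xj}$. Expand $(h-1)^2$. In each product $\chi_{xj}\chi_{yj'}$ where $x$ and $y$ are distinct steps of the same column, replace $\chi_{yj'}$ by
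$$m_{tj'}-\sum_{y'\in\text{row }t,\ y'\ne y}\chi_{y'j'},$$
where $t$ is the row of $y$. Let $F_A$ be the resulting expression plus
$$\Gamma\sum_{t,j}\Big(\sum_{x\in\text{row }t}\chi_{xj}-m_{tj}\Big)^2,$$
where $\Gamma$ is a positive integer.

Every term of $F_A$ involves at most one step, or two steps in different columns. So $F_A$ is realisable by Lemma 4. On regular plans with profile $(m_{tj})$, it equals $(h-1)^2$, which lies between 0 and $k^3$. On all other regular plans, it is non-negative provided $\Gamma$ is large enough. Proposition 1, with $\rho=1$, completes the proof. ∎

### 5.4 Consequences

Combining Theorems 1–4 with (1) gives the following.

**Corollary 1.** *Suppose that $k\le n\le k^{O(1)}$.*

1. *If $f$ is separating or non-additive, the least number of integer variables in a formulation of size $k^C$, for any sufficiently large constant $C$, is $k\log k-\Theta(k\log\log k)$.*
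2. *The least size of a formulation without integer variables is $2^{O(k)}$ if $f$ is additive, and $2^{k\log k-\Theta(k\log\log k)}$ otherwise.*
3. *For fixed $0<\gamma<1$, consider the least number of integer variables at size $2^{k^\gamma}$. It is $(1-o(1))k\log k$ if $f$ is non-additive. It lies between $(1-2\gamma-o(1))k\log k$ and $(1-\gamma+o(1))k\log k$ if $f$ is additive and separating.*

The first statement applies to each of the three constraint types used in the experiments of [8].

## 6. Related Work

Patterns for user-independent constraints were introduced by Cohen *et al.* [7] and applied to Valued WSP in [8]. Theorem 1 is essentially the algorithm of [8] written as a formulation. Karapetyan *et al.* [15] had already given encodings that record the pattern, using one variable for each pair of steps. Additive types are a weighted analogue of the regular constraints of Crampton, Gutin and Yeo [9], and the first part of Theorem 2 is the usual dynamic programme over subsets.

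The lower bounds in [7, 8, 13] concern running time. They assume the Exponential Time Hypothesis or its strong form, and refutations of that hypothesis appeared in 2026 (see [17] for an account). Our bounds concern formulations only, but they are unconditional.

The first lower bound on the number of integer variables in compact formulations was proved by Hildebrand, Weismantel and Zenklusen [14], for matchings. The closest work to ours is that of Cevallos, Weltge and Zenklusen [6]. They convert a formulation of size $s$ with $p$ integer variables into a $\delta$-approximate linear programme of size $s(1+p/\delta)^{O(p)}$. This gives bounds of $\Omega(n/\log n)$ for matchings, cuts and travelling salesman tours on $n$ vertices. Schade, Sinha and Weltge [21] use the same conversion to obtain $\Omega(n/\log^2n)$ for stable set and knapsack. The conversion loses a logarithmic factor. The family in Lemma 2 is comparable in size to theirs, but we charge its size to the tests and charge only the factor $2^p$ to the plans.

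Several of our ingredients are borrowed.

- The link between formulations and non-negative factorisations is due to Yannakakis [22]. The function $(h-1)^2$ was used for this purpose by Fiorini *et al.* [11], and entropy arguments were introduced into the subject in [3, 4].
- The unequal treatment of tests and plans follows the richness method [18] and Pătraşcu's bound for lopsided set disjointness [19]. Hiding a test in a random superset is related to Razborov's proof for set disjointness [20].
- The functions in Theorem 3 are sums of slacks of inequalities akin to the 2-partition inequalities of Grötschel and Wakabayashi [12].
- Averaging integer points from one residue class is a standard argument, used for example in [16].

## 7. Concluding Remarks

We have determined, up to a lower-order term, how many integer variables a polynomial-size formulation of Valued WSP needs for every separating or non-additive constraint type. The answer is the number of bits needed to name a pattern. For non-additive types, this remains true at every size $2^{o(k\log k)}$.

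Three questions remain. First, we prove no lower bound for additive types that are not separating, of which binding-of-duty is the main example. Second, for separation-of-duty at size $2^{k^\gamma}$, our bounds on the leading coefficient are $1-2\gamma$ and $1-\gamma$, and we do not know the true value. Third, our formulations must accommodate all scopes. It would be useful to know how the number of integer variables depends on a sparse set of scopes fixed in advance.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.

[3] G. Braun and S. Pokutta. Common information and unique disjointness. *FOCS*, 2013.

[4] M. Braverman and A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013.

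[5] N. G. de Bruijn. *Asymptotic Methods in Analysis*. North-Holland, 1958.

[6] A. Cevallos, S. Weltge and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. *SODA*, 2018. arXiv:1712.02176.

[7] D. Cohen, J. Crampton, A. Gagarin, G. Gutin and M. Jones. Iterative plan construction for the workflow satisfiability problem. *J. Artif. Intell. Res.* 51, 2014.

[8] J. Crampton, G. Gutin and D. Karapetyan. Valued workflow satisfiability problem. *SACMAT*, 2015.

[9] J. Crampton, G. Gutin and A. Yeo. On the parameterized complexity and kernelization of the workflow satisfiability problem. *ACM Trans. Inf. Syst. Secur.* 16, 2013.

[10] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3, 1973.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.

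[12] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Math. Program.* 47, 1990.

[13] G. Gutin and M. Wahlström. Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis. *Inf. Process. Lett.* 116, 2016.

[14] R. Hildebrand, R. Weismantel and R. Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. *SODA*, 2017.

[15] D. Karapetyan, A. J. Parkes, G. Gutin and A. Gagarin. Pattern-based approach to the workflow satisfiability problem with user-independent constraints. *J. Artif. Intell. Res.* 66, 2019.

[16] M. Lubin, I. Zadik and J. P. Vielma. Mixed-integer convex representability. *IPCO*, 2017.

[17] R. Majdoddin. Lowered crossover points of Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622, 2026.

[18] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1998.

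[19] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.* 40, 2011.

[20] A. A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.* 106, 1992.

[21] J. Schade, M. Sinha and S. Weltge. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711, 2023.

[22] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
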